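# The Number of Linear Solves Needed to Read the Tapia–Zhang Indicator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Tapia–Zhang indicator is the diagonal of the $n\times n$ projection matrix that arises in an interior-point iteration. It proposes a basis once all its entries are within $\epsilon$ of 0 or 1. We study its worst-case cost for randomized, adaptive algorithms that work in exact arithmetic and access the projection only by applying it to vectors. Each application is one solve with the normal equations. For fixed $0<\epsilon<1/2$, we prove that

$$\left(\frac{2\epsilon(1-\epsilon)}{(1-2\epsilon)^2}+o(1)\right)\ln n$$

solves are necessary and sufficient to read the 0–1 pattern. The lower bound persists when the pattern is promised to be a basis, not necessarily an optimal one. The same argument gives the exact leading constant for estimating all leverage scores to a fixed relative accuracy. Detecting the pattern is much cheaper than reading it: given a fixed gap in the tolerance, $O((\ln\ln n)^2)$ solves decide whether a pattern is present.

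## 1 Introduction

Consider the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge 0, \tag{1.1}$$

with $A\in\mathbf R^{m\times n}$ of rank $m$. At each iteration, an interior-point method chooses a positive diagonal matrix $D$ and works with the orthogonal projection

$$H=DA^T(AD^2A^T)^{-1}AD .$$

Its diagonal entries $q_i=H_{ii}$, now often called leverage scores, were used by Ye and Todd [17] to identify optimal bases. Tapia and Zhang [15] proved that, as primal iterates approach a nondegenerate vertex, $q$ approaches the 0–1 vector of its basis, with an error quadratic in that of the iterates. Writing $f(s)=\min\{s,1-s\}$, their criterion for proposing a basis is

$$f(q_i)<\epsilon,\qquad i=1,\dots,n, \tag{1.2}$$

where $0<\epsilon<1/2$. When (1.2) holds, we call $B=\{i:q_i>1-\epsilon\}$ the *pattern*.

Tapia and Zhang named the cost of evaluating $q$ as one of two obstacles to their technique. Even with a Cholesky factor available, they found that this cost can dominate an iteration. The technique, however, uses only the truth of (1.2) and the set $B$. We ask how far the cost can be reduced by computing nothing more.

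We measure cost in *solves*. A solve returns $Hv$ for a chosen $v\in\mathbf R^n$, and is the operation that produces a search direction. An algorithm knows $n$ and $m$ and learns about $H$ only through solves. It may be randomized and adaptive, and its other arithmetic is exact and free. Every orthogonal projection of rank $m$ is a possible input, even on a central path: let the rows of $A$ span its range, and take $D=I$, $b=Ae$ and $c=e$, where $e$ is the vector of ones.

Let $R(n,\epsilon)$ be the least number of solves with which an algorithm finds $B$, with probability at least $2/3$, for every $H$ satisfying (1.2). Our main result is that, for fixed $\epsilon$,

$$R(n,\epsilon)=(C_\epsilon+o(1))\ln n,\qquad C_\epsilon=\frac{2\epsilon(1-\epsilon)}{(1-2\epsilon)^2}. \tag{1.3}$$

For the tolerance $\epsilon=0.1$ used in [15], the constant is $9/32$. We also show that $O((\ln\ln n)^2)$ solves distinguish (1.2) from its failure at any fixed larger tolerance.

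Upper bounds of order $\ln n$ follow from the Johnson–Lindenstrauss estimator of Spielman and Srivastava [12] (see also Sun *et al.* [13]) and from the estimator of Bekas, Kokiopoulou and Saad [2]. The usual analysis of the latter gives four times the constant in (1.3). Tsyganov *et al.* [16] apply it to the related problem of finding the largest row norm of a matrix.

Among lower bounds, Burr, Gao and Knoll [4] found the sharp constant for oblivious Johnson–Lindenstrauss maps, which are not adaptive. For adaptive algorithms, Amsel *et al.* [1] proved dimension-free bounds for approximating a diagonal in the Euclidean norm. Liaw *et al.* [8] showed that order $n$ products are needed to estimate every diagonal entry of a Gaussian matrix to an accuracy that shrinks with $n$. These results do not yield (1.3).

Section 2 studies random projections with one rescaled coordinate, and Section 3 derives the lower bounds from them. Section 4 gives the matching algorithm. Section 5 treats the decision problem, and Section 6 contains concluding remarks.

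## 2 Definition and Properties of the Planted Projections

For $x>0$ and $p,w\in(0,1)$, define

$$\varphi(x)=x-1-\ln x,\qquad J(p,w)=\frac12\left[\varphi\Big(\frac pw\Big)+\varphi\Big(\frac{1-p}{1-w}\Big)\right].$$

Note that $J(p,1-p)=1/C_p$ for $p<1/2$.

Fix $p$. For large $k$, put $r=\lfloor pk\rfloor$, and let $\mu$ be the orthogonally invariant probability measure on projections of rank $r$ in $\mathbf R^k$. Under $\mu$, the number $v^THv$ has the law $\mathrm{Beta}(r/2,(k-r)/2)$ for every unit vector $v$.

For $\gamma<1$, let $\psi_\gamma(x)=x/(1-\gamma+\gamma x)$. If $X\sim\mathrm{Beta}(a_1,a_2)$, a change of variable gives, for bounded measurable $h$,

$$\mathbf E\,h(\psi_\gamma(X))=(1-\gamma)^{a_1}\,\mathbf E\big[(1-\gamma X)^{-a_1-a_2}h(X)\big]. \tag{2.1}$$

Given $w\in(0,1)$, take $\gamma=(w-p)/(w(1-p))$, so that $\gamma<1$ and $\psi_\gamma(p)=w$. By (2.1),

$$F_{i,w}(H)=(1-\gamma)^{r/2}(1-\gamma H_{ii})^{-k/2}$$

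is a probability density with respect to $\mu$. Call the resulting measure $\mu_{i,w}$. In particular, $\mu_{i,p}=\mu$. Our first lemma says that this measure plants the value $w$ at position $i$.

**Lemma 2.1** *Fix $p,w\in(0,1)$ and $\eta>0$. There is $\kappa>0$ such that, for large $k$, with $\mu_{i,w}$-probability at least $1-e^{-\kappa k}$,*

$$|q_i-w|\le\eta\quad\text{and}\quad |q_j-p|\le\eta\ \text{ for all } j\ne i.$$

**Proof:** Draw $H$ from $\mu$ and stretch its range by the factor $(1-\gamma)^{-1/2}$ in coordinate $i$. By the Sherman–Morrison formula, the projection onto the new subspace has diagonal entries

$$\psi_\gamma(H_{ii})\ \text{ at } i,\qquad H_{jj}-\frac{\gamma H_{ij}^2}{1-\gamma+\gamma H_{ii}}\ \text{ at } j\neq i. \tag{2.2}$$

Its law and $\mu_{i,w}$ are both invariant under the orthogonal maps fixing $e_i$. These maps act transitively on rank-$r$ projections with a given $i$-th diagonal entry. By (2.1), that entry has the same distribution under both laws, so the laws coincide.

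A $\mathrm{Beta}(a_1,a_2)$ variable deviates from its mean by $x$ or more with probability at most $2e^{-2(a_1+a_2+1)x^2}$ [10]. Apply this with $v=e_j$ and $v=(e_i\pm e_j)/\sqrt2$. Outside an event of exponentially small probability, all $H_{jj}$ are as close to $p$ as we wish, and all $H_{ij}$ with $j\ne i$ are as close to 0. Now use (2.2). $\square$

Next we describe what solves reveal. Conditioning arguments of the following kind are standard; see [3] and, for projections, [14].

**Lemma 2.2** *Let $H$ be block diagonal, with independent blocks of law $\mu$. Let a deterministic algorithm make $t<\min\{r,k-r\}$ solves. Without loss of generality, its transcript determines, in each block, $t$-dimensional subspaces $V_1$ of the range and $V_0$ of the kernel. Given the transcript, the blocks are independent. Each is the projection onto $V_1$ plus a uniformly distributed projection of rank $r-t$ in $(V_1\oplus V_0)^\perp$.*

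**Proof:** We use induction on $t$. Each block is already known on its current subspace $V_1\oplus V_0$. We may therefore replace the part of the next query in that block by its normalized component $v$ orthogonal to this subspace. If the component vanishes, we use any unit vector $v$ orthogonal to the subspace. The original answer can be recovered from the new one.

Almost surely $Hv$ and $v-Hv$ are nonzero, and we adjoin them to $V_1$ and $V_0$. Given the past, the new answer in a block depends on that block alone, so independence is preserved. The conditional law of the block is invariant under the orthogonal maps fixing the enlarged $V_1\oplus V_0$ pointwise, which gives the stated form. $\square$

For a given block, define the likelihood ratio

$$L_i(w)=\mathbf E_\mu[F_{i,w}(H)\mid\text{transcript}].$$

The next lemma is the key estimate. It holds for every transcript, however the queries were chosen.

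**Lemma 2.3** *Fix $p$ and a finite set $W\subset(0,1)$. Let $k$ be large and $1\le t\le\sqrt k$. For every transcript and every block, there are an index $i$ and a real number $s$ such that*

$$\ln L_i(w)\ge -tJ(p,w)+\frac{(w-p)s}{2w(1-w)}-O(1)\qquad\text{for all } w\in W. \tag{2.3}$$

*The implied constant depends only on $p$ and $W$.*

**Proof:** Let $\alpha_i$ and $\beta_i$ be the squared norms of the projections of $e_i$ onto $V_1$ and $V_0$. Since $\sum_i(\alpha_i+\beta_i)=2t$, some $i$ has $\alpha_i+\beta_i\le 2t/k$. Fix this $i$ and drop the subscript.

By Lemma 2.2, conditionally $H_{ii}=\alpha+(1-\alpha-\beta)Y$ with $Y\sim\mathrm{Beta}\big(\frac{r-t}2,\frac{k-r-t}2\big)$. Hence

$$1-\gamma H_{ii}=(1-\gamma\alpha)(1-\gamma'Y),\qquad\text{where}\quad 1-\gamma'=\frac{1-\gamma+\gamma\beta}{1-\gamma\alpha}>0 .$$

Apply (2.1) with $\gamma'$ and $h(y)=(1-\gamma'y)^{-t}$, and then Jensen's inequality:

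$$\mathbf E(1-\gamma'Y)^{-k/2}=(1-\gamma')^{-\frac{r-t}2}\,\mathbf E\Big(1+\frac{\gamma'Y}{1-\gamma'}\Big)^t\ge(1-\gamma')^{-\frac{r-t}2}\Big(1+\frac{\gamma'\,\mathbf EY}{1-\gamma'}\Big)^t .$$

It follows that

$$\ln L_i(w)\ge \frac r2\ln(1-\gamma)-\frac k2\ln(1-\gamma\alpha)-\frac{r-t}2\ln(1-\gamma')+t\ln\Big(1+\frac{\gamma'\,\mathbf EY}{1-\gamma'}\Big).$$

Here $\mathbf EY=p+O(t/k)$ and

$$\ln(1-\gamma')=\ln(1-\gamma)+\frac{\gamma\beta}{1-\gamma}+\gamma\alpha+O(t^2/k^2).$$

We substitute these expansions and use $t^2\le k$, together with the identities

$$(1-p)\gamma=\frac{w-p}{w},\qquad \frac{p\gamma}{1-\gamma}=\frac{w-p}{1-w},\qquad 1-\gamma=\frac{p(1-w)}{w(1-p)} .$$

The result is

$$\ln L_i(w)\ge\frac{k(w-p)}2\Big(\frac\alpha w-\frac\beta{1-w}\Big)+\frac t2\ln\frac{p(1-p)}{w(1-w)}-O(1).$$

At $\alpha=\beta=t/k$, the two main terms sum to $-tJ(p,w)$. In general, put $x=k\alpha-t$, $y=k\beta-t$ and $s=(1-p)x-py$. Then they sum to

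$$-tJ(p,w)+\frac{(w-p)s-(w-p)^2(x+y)}{2w(1-w)} .$$

Since $x+y\le0$ and $s$ does not depend on $w$, this proves (2.3). $\square$

## 3 Applications to Lower Bounds

We now use many small blocks. An algorithm with too few solves leaves in many blocks a plausible planted value that contradicts its answer. The appearance of a Kullback–Leibler rate such as $J$ parallels the work of Malloy and Nowak [9], where coordinates are sampled separately with independent noise.

**Theorem 3.1** *Fix $p,w_0,w_1\in(0,1)$, $\eta>0$ and $\tau>0$ with*

$$\tau\max\{J(p,w_0),J(p,w_1)\}<1.$$

*There is $\kappa>0$ such that, for all large $n$, some random projection in $\mathbf R^n$ of nonrandom rank has the following properties.*

1. *With probability at least $1-e^{-\kappa\ln^2n}$, every $q_i$ is 0 or is within $\eta$ of one of $p,w_0,w_1$.*
2. *Suppose an algorithm makes at most $\tau\ln n$ solves and outputs $\chi\in\{0,1\}^n$. With probability at least $1-e^{-\kappa\ln^2n}$, some $i$ satisfies $|q_i-w_{1-\chi_i}|\le\eta$.*

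**Proof:** Put $t=\lfloor\tau\ln n\rfloor$, $k=t^2$ and $N=\lfloor n/k\rfloor$. Let $\nu\in(0,\eta/2)$ be a small constant, chosen below, and let $W$ be the list $w_0,w_1,p-\nu,p+\nu$.

The projection consists of $N$ independent diagonal blocks of order $k$, padded with zeros. With probability $1/2$, a block is labelled *plain* and drawn from $\mu$. Otherwise it receives one of the $4k$ labels $(i,w)$, with $w$ in the list $W$, uniformly at random, and is drawn from $\mu_{i,w}$.

By Lemma 2.1, all diagonal entries are within $\eta/2$ of the values prescribed by the labels, except with probability $e^{-\Omega(\ln^2n)}$. This proves the first assertion. Call a label *losing* if it has the form $(i,w_{1-\chi_i})$. For the second assertion, it suffices to show that some block has a losing label, except with probability $\exp(-n^{\Omega(1)})$.

Fix the random choices of the algorithm, and assume that it makes exactly $t$ solves. By Lemma 2.2 and Bayes' formula, the labels are independent given the transcript. If $\pi$ is the conditional probability that a block is plain, its label is $(i,w)$ with conditional probability

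$$\pi L_i(w)/(4k). \tag{3.1}$$

Call the block *quiet* if $\pi\ge1/4$. In a quiet block, (3.1) gives $L_i(w)\le16k$ for all $i$ and all $w\in W$. Take $i$ and $s$ from Lemma 2.3, and apply (2.3) with $w=p\pm\nu$, using the sign of $s$. Since $2w(1-w)\le1/2$,

$$2\nu|s|\le tJ(p,p\pm\nu)+\ln(16k)+O(1).$$

For small $\nu$ we have $J(p,p\pm\nu)\le C\nu^2$, with $C$ depending only on $p$. Thus $|s|\le C\nu t$ for large $n$. A second application of (2.3) gives

$$\ln L_i(w_j)\ge-t\,\big(J(p,w_j)+C'\nu\big)-O(1),\qquad j=0,1,$$

where $C'$ does not depend on $\nu$. Choose $\nu$ and $\delta>0$ so that $\tau(J(p,w_j)+C'\nu)\le1-2\delta$ for both $j$.

One of $(i,w_0)$ and $(i,w_1)$ is losing. Each quiet block therefore has a losing label with conditional probability $\Omega(n^{2\delta-1}/k)$. If at least $N/8$ blocks are quiet, the conditional probability that no label is losing is at most $\exp(-n^\delta)$ for large $n$.

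Finally, let $Z$ be the number of plain blocks. If fewer than $N/8$ blocks are quiet, the conditional mean of $Z$ is at most $3N/8$. By Hoeffding's inequality, $Z\ge7N/16$ then has conditional probability at most $e^{-N/128}$. Unconditionally, $Z<7N/16$ has probability at most $e^{-N/128}$. Hence the probability that fewer than $N/8$ blocks are quiet is at most $2e^{-N/128}$. $\square$

### Reading the Pattern

The following theorem gives the lower bound in (1.3). Whether a set of $m$ indices is a basis of $A$ depends only on the range of $H$.

**Theorem 3.2** *Fix $\epsilon\in(0,1/2)$ and $0<\tau<C_\epsilon$. For large $n$, no algorithm making at most $\tau\ln n$ solves finds the pattern with probability at least $2/3$ for every $H$ satisfying (1.2). This remains true if $m=\lfloor n/2\rfloor$ and the pattern is promised to be a basis.*

**Proof:** It suffices to prove the last assertion. Choose $p\in(0,\epsilon)$ and $\tau'$ with $\tau<\tau'<C_p$, and choose $0<\eta<\epsilon-p$. Apply Theorem 3.1 in dimension $m$, with $\tau'$, $w_0=p$ and $w_1=1-p$. For the resulting projection $H$, an algorithm making $\tau\ln n\le\tau'\ln m$ solves finds $\{i:q_i>1-\epsilon\}$ with probability at most $e^{-\kappa\ln^2m}$.

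Let $\tilde H$ be an independent copy, and put $P=H\oplus(I-\tilde H)$, with one zero coordinate added if $n$ is odd. Then $P$ has rank $m$. By the Cauchy–Schwarz inequality, $H$ and $\tilde H$ have equally many diagonal entries above $1/2$ with probability at least $1/(m+1)$. So with probability at least $1/(m+1)-2e^{-\kappa\ln^2m}$, all $f(P_{ii})$ are at most $p+\eta$ and the pattern $B$ of $P$ has exactly $m$ elements. Assume this event.

Draw $O$ independently and uniformly from the rotations with $\|O-I\|<(\epsilon-p-\eta)/2$. Then $OPO^T$ satisfies (1.2) and has pattern $B$. If the columns of $U$ form a basis of the range of $P$, the minor of $OU$ on the rows $B$ is a nonzero analytic function on the connected group $SO(n)$. Hence $B$ is almost surely a basis.

Someone who knows $\tilde H$ and $O$ can perform a solve with $OPO^T$ using one solve with $H$. An algorithm for the promised inputs would therefore find the pattern of $H$ with probability $\Omega(1/m)$, a contradiction. $\square$

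### Estimating the Indicator

Theorem 3.1 also shows that the Gaussian form of the estimator in [12], suitably rescaled, has the best leading constant among all adaptive algorithms.

**Theorem 3.3** *Fix $\rho\in(0,1)$, and put*

$$\lambda=\frac{2\rho}{\ln\frac{1+\rho}{1-\rho}},\qquad \Phi=\varphi\Big(\frac{1+\rho}\lambda\Big)=\varphi\Big(\frac{1-\rho}\lambda\Big).$$

*Consider algorithms that, for every projection in $\mathbf R^n$, return with probability at least $2/3$ a vector $\hat q$ satisfying $(1-\rho)q\le\hat q\le(1+\rho)q$. The least number of solves for such an algorithm is $(2/\Phi+o(1))\ln n$. Moreover, $2/\Phi\sim4/\rho^2$ as $\rho\to0$.*

**Proof:** Take independent standard Gaussian vectors $v^1,\dots,v^t$, and set $\hat q_i=(\lambda/t)\sum_l(Hv^l)_i^2$. This is $\lambda q_i/t$ times a chi-square variable with $t$ degrees of freedom. Since $1-\rho<\lambda<1+\rho$, Chernoff's bound gives a total failure probability of at most $2ne^{-t\Phi/2}$. This proves the upper bound.

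Now let $\tau<2/\Phi$. Put $\xi_1=(1-\rho)/\lambda$, and choose $\xi_0>(1+\rho)/\lambda$ with $\tau\varphi(\xi_0)<2$. For $w_j=p/\xi_j$, we have $J(p,w_j)\to\varphi(\xi_j)/2$ as $p\to0$. So Theorem 3.1 applies for some small $p$.

Choose $\eta>0$ with $(1+\rho)(w_0+\eta)<(1-\rho)(w_1-\eta)$. Set $\chi_i=1$ exactly when $\hat q_i>(1+\rho)(w_0+\eta)$. If $\hat q$ is accurate, then $\chi_i=1$ implies $q_i>w_0+\eta$, and $\chi_i=0$ implies $q_i<w_1-\eta$. With $\tau\ln n$ solves, Theorem 3.1 says that this has probability $o(1)$.

The last assertion follows from $\lambda=1+O(\rho^2)$. $\square$

### Access to the Cholesky Factor

These lower bounds also hold if the algorithm is given the Cholesky factor of $AD^2A^T$ and is charged one unit for each product with $AD$ or $DA^T$.

To see this, take $AD=U^T$, where $U$ is a uniformly random isometry from $\mathbf R^m$ onto the range of $H$. The Cholesky factor is then the identity. We generate $U$ as it is needed, keeping a subspace $Y\subset\mathbf R^m$ on which it is known.

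- The image of a unit vector in $Y^\perp$ is the normalized component of $Hg$ orthogonal to $UY$, for a fresh Gaussian vector $g$.
- To evaluate $U^Tv=U^THv$, we send the component of $Hv$ orthogonal to $UY$ to a uniformly random vector of the same length in $Y^\perp$.

Thus one solve simulates each product.

## 4 An Optimal Method for Reading the Pattern

For independent uniform sign vectors $v^1,\dots,v^t$, the estimator of [2] is

$$\hat q_i=\frac1t\sum_{l=1}^t v^l_i\,(Hv^l)_i. \tag{4.1}$$

Since $\sum_{j\ne i}H_{ij}^2=q_i(1-q_i)$, Hoeffding's inequality gives

$$\Pr(|\hat q_i-q_i|\ge x)\le2\exp\Big(-\frac{tx^2}{2q_i(1-q_i)}\Big). \tag{4.2}$$

Rounding $\hat q$ therefore finds the pattern with probability at least $2/3$ after $\lceil4C_\epsilon\ln(6n)\rceil$ solves.

To remove the factor 4, we postpone the doubtful indices, as in Forney's erasure decoding [6]. There may be polynomially many of them. The next lemma shows, however, that every row of $H$ is nearly sparse on them.

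**Lemma 4.1** *Fix $\tau>0$ and $\eta\in(0,1)$, and let $t=\lceil\tau\ln n\rceil$. Let $E$ be a random set contained in $\{j:|\hat q_j-q_j|>\eta\}$. There are constants $K$ and $a>0$ such that the following holds with probability $1-o(1)$, uniformly in $H$. The restriction to $E$ of every row of $H$ is within Euclidean distance $n^{-a}$ of a vector in $\mathbf R^E$ with at most $K$ nonzero entries.*

**Proof:** The Hanson–Wright inequality [11] states that, for a uniform sign vector $v$, a real square matrix $M$ and an absolute constant $c_0>0$,

$$\Pr(|v^TMv-\operatorname{tr}M|>x)\le2\exp\big(-c_0\min\{x^2/\|M\|_F^2,\ x/\|M\|\}\big).$$

Let $T$ be a nonempty index set. Let $\Sigma$ be diagonal, with entries $\pm1$ on $T$ and 0 elsewhere. Take $M$ to be the direct sum of $t$ copies of $\Sigma H$, and $v$ the concatenation of the $v^l$. Then $\|M\|\le1$, $\|M\|_F^2\le t|T|$, and

$$v^TMv-\operatorname{tr}M=t\sum_{j\in T}\Sigma_{jj}(\hat q_j-q_j).$$

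Summing over the choices of $\Sigma$, we obtain

$$\Pr(T\subset E)\le2^{|T|+1}e^{-c_0\eta^2t|T|}\le\pi^{|T|},$$

where $\pi=n^{-8a}$ for a suitable $a>0$ and all large $n$.

Fix an integer $K\ge1/a$ and a row $i$. Call $j$ *heavy* if $H_{ij}^2>\pi^{1/2}$. There are at most $\pi^{-1/2}$ heavy indices, so $E$ contains $K$ of them with probability at most $\pi^{K/2}$.

Let $X$ be the sum of $H_{ij}^2$ over the indices $j\in E$ that are not heavy. Expand $\mathbf EX^K$ and sum over the $K$ indices one at a time. New indices contribute a factor of at most $\pi$ in total, and repetitions of earlier indices contribute at most $(K-1)\pi^{1/2}$. Thus $\mathbf EX^K\le(K\pi^{1/2})^K$, and

$$\Pr(X>\pi^{1/4})\le(K\pi^{1/4})^K.$$

Both failure probabilities are $O(n^{-2})$, and $\pi^{1/4}=n^{-2a}$. A union bound over the rows completes the proof. $\square$

To *probe a set $S$ with $\ell$ vectors* means to draw independent standard Gaussian vectors $g_j\in\mathbf R^\ell$ for $j\in S$, and to compute $y_i=\sum_{j\in S}H_{ij}g_j$ for all $i$. This takes $\ell$ solves.

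**Theorem 4.2** *Fix $\epsilon\in(0,1/2)$ and $\tau>C_\epsilon$. An algorithm making $\tau\ln n+O(1)$ solves, in two batches, finds the pattern with probability $1-o(1)$, uniformly over all $H$ satisfying (1.2).*

**Proof:** Choose $\eta\in(0,1/2-\epsilon)$ with $\tau(1-2\epsilon-\eta)^2>2\epsilon(1-\epsilon)$, and compute (4.1) with $t=\lceil\tau\ln n\rceil$. Declare $i\notin B$ if $\hat q_i\le\epsilon+\eta$, and $i\in B$ if $\hat q_i\ge1-\epsilon-\eta$. A wrong declaration requires an error of at least $1-2\epsilon-\eta$. By (4.2), all declarations are correct with probability $1-o(1)$.

Let $E$ consist of the undeclared indices. Each has an error exceeding $\eta$, so Lemma 4.1 applies. Assume its conclusion, and let $h^i\in\mathbf R^E$ be the sparse approximation to row $i$.

Probe $E$ with $\ell$ vectors, where the constant $\ell$ satisfies $a(\ell-2K)/2\ge2K+2$. With probability $1-o(1)$, the following hold for all $i\in E$:

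1. $\|y_i-\sum_jh^i_jg_j\|\le n^{-a}\ln n$;
2. $g_i$ is at distance at least $n^{-a/2}$ from the span of any $2K$ or fewer of the other $g_j$.

The first statement is a Gaussian tail bound. For the second, there are at most $n^{2K+1}$ choices, and each fails with probability at most $n^{-a(\ell-2K)/2}$.

For $i\in E$, let $z$ minimize $\|y_i-\sum_jz_jg_j\|$ among vectors in $\mathbf R^E$ with at most $K$ nonzero entries. The first statement gives

$$\Big\|\sum_j(z_j-h^i_j)g_j\Big\|\le2n^{-a}\ln n.$$

The second then gives $|z_i-h^i_i|\le2n^{-a/2}\ln n$. As $|h^i_i-q_i|\le n^{-a}$, comparing $z_i$ with $1/2$ classifies $i$ correctly for large $n$. $\square$

Theorems 3.2 and 4.2 together prove (1.3).

## 5 Deciding Whether a Pattern Is Present

The criterion (1.2) must be tested at every iteration, whereas the pattern is needed only when the test is passed. The test turns out to be much cheaper.

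**Theorem 5.1** *Fix $0<\epsilon<\epsilon'\le1/2$. There is a randomized adaptive algorithm making $O((\ln\ln n)^2)$ solves with the following properties. If (1.2) holds, it always accepts. If $f(q_i)\ge\epsilon'$ for some $i$, then with probability at least $2/3$ it rejects and returns an index $j$ with $f(q_j)\ge\epsilon$.*

The algorithm repeatedly thins a set of suspect indices. Thinning reduces the noise in the next measurement, which permits stronger thinning. This idea comes from adaptive sparse recovery [7]. Here the offending indices also disturb one another, and we use the symmetry of $H$ to separate them.

Define

$$M(\theta)=\{i:f(q_i)\ge\theta\},\qquad \sigma_i(S)=\Big(\sum_{j\in S,\ j\ne i}H_{ij}^2\Big)^{1/2}\le1.$$

For a large parameter $u$, put

$$k(u)=\lceil\log_2(9\ln^2u+1)\rceil,\qquad \pi(u)=u^{-60k(u)-69}.$$

A set $S$ is *$(u,\theta)$-good* if some $i\in S\cap M(\theta)$ has $\sigma_i(S)\le u^{-3}$. A random set $E$ is *$(u,\theta)$-thin* if $\Pr(j\in E)\le\pi(u)$ for every $j\notin M(\theta)$. Two lemmas pass between these properties.

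**Lemma 5.2** *Given $u$, $\theta$ and a set $S$, one can compute with $O(\ln\ln u)$ solves a random set $F(S)\subset S$ such that*

1. *each $j\notin M(\theta-1/u)$ lies in $F(S)$ with probability at most $\pi(u^2)/2$;*
2. *if $S$ is $(u,\theta)$-good, then $F(S)$ meets $M(\theta)$ with probability at least $1-3/u^2$.*

**Proof:** Choose $\ell\ge3$ with $u^{1-\ell}\le\pi(u^2)/2$ and $\ell=O(\ln\ln u)$. Probe $S$ with $\ell$ vectors. For $j\in S$ we can write

$$y_j=q_jg_j+\sigma_j(S)\xi_j,$$

where $\xi_j$ is standard Gaussian and independent of $g_j$. Put $j$ in $F(S)$ if some real $z$ with $f(z)\ge\theta$ satisfies

$$\|y_j-zg_j\|\le u^{-2}\|g_j\|.$$

Suppose this happens and $f(q_j)<\theta-1/u$. Since $f$ is 1-Lipschitz, $|z-q_j|>1/u$. Hence $\sigma_j(S)\ne0$, and the angle between the lines spanned by $\xi_j$ and $g_j$ has sine at most $1/u$. The squared sine has the law $\mathrm{Beta}(\frac{\ell-1}2,\frac12)$, whose distribution function at $x$ is at most $x^{(\ell-1)/2}$. The event therefore has probability at most $u^{1-\ell}$, proving the first assertion.

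An index $i$ witnessing goodness passes the test with $z=q_i$, unless $\|\xi_i\|>u\|g_i\|$. Since $\mathbf E(\|\xi_i\|^2/\|g_i\|^2)=\ell/(\ell-2)\le3$, Markov's inequality proves the second assertion. $\square$

The next lemma adapts the binary countdown protocol for shared communication channels.

**Lemma 5.3** *Given $u$ and a set $E$, one can compute with $k(u)$ solves a random subset $S\subset E$ with the following property. If $E$ is $(u,\theta)$-thin and $|M(\theta)|\le u^8$, then*

$$\Pr\big(E\text{ meets }M(\theta)\text{ and }S\text{ is not }(u,\theta)\text{-good}\big)=O(1/\ln u),$$

*with an absolute implied constant.*

**Proof:** Write $M=M(\theta)$, $k=k(u)$ and $h=\ln u$. Put $\delta_s=u^{-30(k+1-s)}$ for $0\le s\le k$. Give each $j\in E$ the $k$-bit label $\lfloor h\min\{X_j,9h\}\rfloor$, where the $X_j$ are independent exponential variables of mean 1.

Start with $S=E$. In round $s=1,\dots,k$, let $T$ consist of the members of $S$ whose $s$-th most significant bit is 1. Compute $Hv$, where $v$ has independent standard Gaussian entries on $T$ and zeros elsewhere. Delete each $j\in S\setminus T$ for which $|(Hv)_j|>\delta_s$.

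We exclude the failure of three events.

(a) Every $i\in M$ has $\sigma_i(E\setminus M)\le\delta_0$. By thinness and Markov's inequality, this fails with probability at most $u^8\pi(u)/\delta_0^2=1/u$.

(b) If $E\cap M$ is nonempty, its largest label is attained only once. Some $X_j$ with $j\in E\cap M$ exceeds $9h$ with probability at most $1/u$. If there are at least two such variables, the gap between the two largest is exponential with mean 1. So (b) fails with probability at most $1/u+1/h$.

(c) In every round, each $j\in M\cap(S\setminus T)$ has

$$u^{-9}\sigma_j(T)\le|(Hv)_j|\le u^9\sigma_j(T).$$

Given the past, $(Hv)_j$ is centered Gaussian with standard deviation $\sigma_j(T)$. So (c) fails with probability at most $2k/u$.

Assume (a), (b), (c) and $E\cap M\neq\emptyset$. Let $i$ have the largest label in $E\cap M$. We claim that after round $s$ we have $i\in S$, and that

$$|H_{ij}|\le u^9\delta_s \tag{5.1}$$

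for every $j\in S\cap M$ whose label differs from that of $i$ somewhere in the first $s$ bits. This is trivial for $s=0$. Assume it for $s-1$.

If $i\in T$ in round $s$, then $i$ is not deleted. An index $j\in S\cap M$ whose label first differs at bit $s$ lies outside $T$. If it survives, symmetry and (c) give $|H_{ij}|\le\sigma_j(T)\le u^9\delta_s$.

If $i\notin T$, then by maximality no label in $E\cap M$ first differs from that of $i$ at bit $s$. Every member of $T\cap M$ therefore differs earlier. By (a), the induction hypothesis and $|M|\le u^8$,

$$\sigma_i(T)\le\delta_0+u^4\cdot u^9\delta_{s-1}\le2u^{13}\delta_{s-1}.$$

By (c), $|(Hv)_i|\le2u^{22}\delta_{s-1}\le\delta_s$, so $i$ survives. This proves the claim.

After the last round, (b) shows that (5.1) applies to every $j\in S\cap M$ other than $i$. Hence $\sigma_i(S)\le2u^{13}\delta_k=2u^{-17}\le u^{-3}$. $\square$

**Proof of Theorem 5.1:** Let $u_0$ be a large constant, and define

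$$u_{a+1}=u_a^2,\qquad \theta_0=\frac{\epsilon+\epsilon'}2,\qquad \theta_{a+1}=\theta_a-\frac1{u_a}.$$

For $u_0$ large enough, all $\theta_a$ are at least $\epsilon$.

Put $\Delta=(\epsilon'-\epsilon)/4$. By (4.2), a constant number of solves gives estimates with $\Pr(|\hat q_j-q_j|\ge\Delta)\le\pi(u_0)$ for each $j$. The set $E_0=\{j:f(\hat q_j)\ge\epsilon'-\Delta\}$ is then $(u_0,\theta_0)$-thin.

At stage $a$ we use the parameters $(u_a,\theta_a)$. Apply Lemma 5.3 to $E_a$ to obtain $S_a$. Also form a set $R_a$ containing each of $1,\dots,n$ independently with probability $u_a^{-7}$. Put

$$E_{a+1}=F(S_a)\cup F(R_a).$$

By Lemma 5.2, $E_{a+1}$ is $(u_{a+1},\theta_{a+1})$-thin.

Stop at the first $a$ with $u_a\ge n$. If $E_a$ is empty, accept. Otherwise choose $j\in E_a$ and compute $q_j=(He_j)_j$. Reject and return $j$ if $f(q_j)\ge\epsilon$, and accept if not. There are $O(\ln\ln n)$ stages, each using $O(\ln\ln n)$ solves, and an input satisfying (1.2) is always accepted.

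Now suppose that some $f(q_i)\ge\epsilon'$. Then $E_0$ meets $M(\theta_0)$ with probability at least $1-\pi(u_0)$. We show that

$$\Pr\big(E_a\text{ meets }M(\theta_a)\text{ and }E_{a+1}\text{ misses }M(\theta_{a+1})\big)=O(1/\ln u_a). \tag{5.2}$$

Note that $M(\theta_a)\subset M(\theta_{a+1})$. If $|M(\theta_a)|\le u_a^8$, then (5.2) follows from Lemmas 5.3 and 5.2.

Otherwise $R_a$ meets $M(\theta_a)$ with probability at least $1-e^{-u_a}$. Condition on the smallest index $i$ in the intersection. Every other index then lies in $R_a$ with probability at most $u_a^{-7}$, so $\mathbf E\,\sigma_i(R_a)^2\le u_a^{-7}$. Thus $R_a$ is $(u_a,\theta_a)$-good with probability at least $1-e^{-u_a}-1/u_a$, and Lemma 5.2 again gives (5.2).

The probabilities in (5.2) sum to $O(1/\ln u_0)$. At the final stage, thinness gives $E_a\subset M(\theta_a)$, except with probability at most $n\pi(u_a)\le1/u_0$. For large $u_0$, the final set is therefore a nonempty subset of $M(\epsilon)$ with probability at least $2/3$. $\square$

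Randomization is essential for both tasks.

**Proposition 5.4** *Let $n\ge2$. A deterministic algorithm that always reads the pattern, or that always performs the test of Theorem 5.1 correctly, needs at least $\epsilon(n-1)$ solves, even for $m=1$.*

**Proof:** Suppose that it makes $t<\epsilon(n-1)$ solves. Answer each with 0, and let $V$ be the span of the queries. Every $H=vv^T$ with $v$ a unit vector in $V^\perp$ is consistent with the answers.

The squared norms of the projections of the $e_i$ onto $V$ sum to at most $t$, so at least two are below $\epsilon$. For each such $i$, the normalized projection of $e_i$ onto $V^\perp$ gives an input satisfying (1.2) with pattern $\{i\}$. Hence the pattern is not determined. Since $\dim V^\perp\ge2$, continuity also gives a consistent input with $q_i=1/2$, so the outcome of the test is not determined either. $\square$

## 6 Concluding Remarks

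For a fixed tolerance, and with access to the projection through solves, the 0–1 structure of the indicator reduces the cost of reading it to $(C_\epsilon+o(1))\ln n$ and no further. Two batches of solves attain this bound. Testing whether the structure has appeared, with a fixed gap in the tolerance, takes only $O((\ln\ln n)^2)$ solves.

These results have several limits.

- The lower bounds do not apply to methods that use the entries of $A$ and of a sparse factor, such as selected inversion [5].
- They concern the evaluation of the indicator. We do not claim that the bases in Theorem 3.2 are optimal for (1.1), or that finding an optimal basis by other means is equally expensive.
- The algorithms are theoretical. The second batch in Theorem 4.2 is decoded by enumerating supports, which takes polynomial time of high degree. Theorem 5.1 uses thresholds as small as $n^{-O(\ln\ln n)}$.
- We do not know whether the bound $O((\ln\ln n)^2)$ is optimal.
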